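# False Positives of the Lasso on Unbalanced Expander Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the variables selected by the lasso in the model $y=X\beta^\star+z$. The target $\beta^\star$ is $s$-sparse, the noise has independent Gaussian entries, and $X$ is the normalized $n\times p$ adjacency matrix of an *unbalanced expander graph* of left degree $d$. These designs are known to leave little $\ell_1$-mass outside the true support. We ask whether they also give a selected model of size $O(s)$, as restricted isometries do.

The answer is negative for *every* graph with expansion constant at most $1/8$ on sets of size $2s$, once $p\ge n^3$ and $s/d$ is large. For some targets, with arbitrarily large coefficients, the lasso selects at least $c\,s\log p$ variables at every tuning parameter up to $c\sqrt{s/d}$ times the universal one. The proportion of false positives therefore tends to one.

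This order is exact at the usual tuning. For asymptotically lossless expanders with $n=p^{o(1)}$, and $s$ far above the degree and far below the order of expansion, the best worst-case model size over reasonable tunings is $(2+o(1))\,s\log p$. If the graph expands on sets of size $107s$, a clipped loss brings the size back to $O(s)$.

## 1 Introduction

This article is concerned with the limits of model selection on sparse designs. De Castro [dC10, dC14] proposed adjacency matrices of expander graphs as deterministic designs for the lasso. He bounded the prediction error and, as a measure of model selection, the $\ell_1$-mass that the estimator puts outside the true support. A small mass can still be shared by many variables. We show that in the worst case it must be, and we determine by how many.

### 1.1 The Design Matrix

Consider a bipartite graph with $p$ left vertices of degree $d$ and $n\le p$ right vertices. Let $\Phi\in\{0,1\}^{n\times p}$ be its adjacency matrix, and let $K\le p$. The graph is a *$(K,\varepsilon)$-expander* if each set $I$ of at most $K$ left vertices has at least $(1-\varepsilon)d|I|$ neighbors. We then call $X=\Phi/\sqrt d$ a *$(K,\varepsilon)$-expander design*. Its columns $X_j$ have unit norm.

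For fixed $\varepsilon$, random graphs achieve $d=O(\log p)$ and $n=O(K\log p)$. The explicit graphs of [GUV09] achieve $d=\operatorname{polylog}p$ and $n=K^{1+\alpha}\operatorname{polylog}p$ for any fixed $\alpha>0$.

We observe $y=X\beta^\star+z$ with $z\sim\mathcal N(0,\sigma^2I_n)$, and we solve
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{1}$$
The solution need not be unique. Denote by $N_\lambda$ the *smallest* number of nonzero entries of a solution, so that a lower bound on $N_\lambda$ applies to all solutions. In this normalization, the tuning of [dC10] is $\lambda=6\sigma\sqrt{d\log n}$ and that of [dC14] is $\lambda=10\sigma\sqrt{\log p}$.

The letters $c,C$ stand for positive numerical constants, which may change from line to line.

### 1.2 The Size of the Selected Model

**The Lower Bound**

Take any $(2s,1/8)$-expander design with $p\ge n^3$ and $s\ge C$. We find a support of size $s$ with the following property (Theorem 1). Whenever the coefficients on it are at least $\sigma\sqrt{\log p}$, with high probability,
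$$N_\lambda\ge c\,s\log p\qquad\text{for all }\ 0<\lambda\le c\,\sigma\sqrt{(s/d)\log p}.\tag{2}$$
This range contains the tuning of [dC14] when $s\ge Cd$, and that of [dC10] when $s\ge Cd^2$. All but a fraction $O(1/\log p)$ of the selected variables are then false. On expanders with $n=O(s\log p)$, the model size is within a constant factor of the trivial bound $N_\lambda\le n$.

Larger or data-driven tunings do not remove the difficulty. Let $1\le A\le c\sqrt{s/d}$. We exhibit a target whose nonzero coefficients are at least $A\sigma\sqrt{\log p}$ in magnitude, and for which *every* point of the lasso path either selects $c\,s\log p$ variables or misses the sign of $c\,s/A^2$ true ones (Theorem 2).

The intuition is as follows. Put all the true variables among the neighbors of one right vertex. For nonnegative vectors supported on these neighbors, that single observation measures the $\ell_1$-norm. The residual at this vertex absorbs the penalty, and the other neighbors are free to fit the noise.

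**Sharpness**

On any $(2s,1/8)$-expander design, for any $s$-sparse target and $\lambda\ge 8\sigma\sqrt{\log p}$, we show that with high probability
$$N_\lambda\le 62\,s\,(\lambda/\sigma)\sqrt{\log p}\tag{3}$$
(Theorem 3). Thus (2) has the right order at the usual tuning.

We also find the constant when $\varepsilon\to0$, $d\ll s\ll K$ and $n=p^{o(1)}$ (Theorem 4). Every deterministic tuning $\lambda\ll\sigma\sqrt{(s/d)\log p}$ selects at least $(2-o(1))s\log p$ variables in the worst case, and $\lambda=2\sigma\sqrt{2\log p}$ attains this value.

Two further results locate the cause. With $n=O(s\log p)$ rows and $p\ge n^3$, a design with entries in $\{0,\pm1/\sqrt d\}$ that separates sparse sign vectors can avoid the logarithm at the usual tuning only if $d$ is proportional to $n$ (Proposition 3). On the other hand, Huber's loss selects $O(s)$ variables on every $(107s,1/8)$-expander design (Proposition 4).

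Our lower bounds concern worst-case targets, which is the setting of [dC10]. We make no claim about typical supports or about the Dantzig selector.

**Earlier Work**

The known $O(s)$ bounds on the size of the lasso model assume an upper bound on eigenvalues or sparse eigenvalues of $X^TX$ [ZH08, BRT09, BC13]. Chandar [Cha08] and Nelson and Nguyễn [NN13] used rows shared by many columns to show that sparse matrices fail the restricted isometry property. We borrow their pigeonhole argument. By itself, it only shows that a sufficient condition fails.

Under a restricted eigenvalue condition alone, Bellec and Zhang [BZ21] bounded the expected model size by a multiple of $s\log(p/s)$, using Stein's formula. Inequality (3) adapts their idea to expanders, and Proposition 1 shows that their logarithm is necessary. Su, Bogdan and Candès [SBC17] proved that false positives are unavoidable for Gaussian designs when $s$ is proportional to $p$, where this logarithm is bounded. We know of no earlier lower bound of order $s\log p$ on the model size for expander designs.

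The intuition above is close to the self-regularization of nonnegative least squares studied by Slawski and Hein [SH13]. Lemma 4 is an exponential form of the degrees of freedom formula [TT12, DKF⁺13], in the spirit of the Gaussian Steiner formula for cones [MT14]. Suprema of the noise were used in [Bel18] to bound the *risk* of the lasso from below.

### 1.3 Organization of the paper

Section 2 collects the properties of the graph that we need. Section 3 relates the size of the model to the noise. Section 4 proves the lower bounds, and Section 5 gives the upper bounds and the exact constant. By scaling, **we take $\sigma=1$ from now on**.

## 2 Uncertainty Principle and Certificates

We begin with an inequality of Berinde *et al.* [BGI⁺08], in the local form used in [dC14].

**Lemma 1 (Uncertainty Principle)** — *Let $X$ be a $(2s,\varepsilon)$-expander design with $\varepsilon<1/4$, and let $\gamma\in\mathbb R^p$. There is a set $R$ of at most $sd$ rows such that, whenever $|S|\le s$,*
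$$(1-4\varepsilon)\|\gamma_S\|_1-2\varepsilon\|\gamma_{S^c}\|_1\le d^{-1/2}\|(X\gamma)_R\|_1\le\sqrt s\,\|X\gamma\|_2 .$$

**Proof** — Split the coordinates into blocks $S_0,S_1,\dots$ of size $s$, by decreasing magnitude, and let $R$ be the neighborhood of $S_0$. The $\ell_1$ restricted isometry property [BGI⁺08, Theorem 1] states that $\|\Phi\gamma_{S_0}\|_1\ge(1-2\varepsilon)d\|\gamma_{S_0}\|_1$. For $l\ge1$, the expansion of $S_0\cup S_l$ allows at most $2\varepsilon ds$ edges from $S_l$ to $R$. Each carries a weight of at most $\|\gamma_{S_{l-1}}\|_1/s$. Hence
$$\|(\Phi\gamma)_R\|_1\ge d\big((1-2\varepsilon)\|\gamma_{S_0}\|_1-2\varepsilon\|\gamma\|_1\big).$$
Conclude with $\|\gamma_S\|_1\le\|\gamma_{S_0}\|_1$ and the Cauchy–Schwarz inequality. □

In particular, when $\varepsilon\le1/8$,
$$\|\gamma_S\|_1\le2\sqrt s\,\|X\gamma\|_2+\tfrac12\|\gamma_{S^c}\|_1.\tag{4}$$

Our lower bounds rest on two other properties.

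**Definition 1** — *Let $X$ have unit columns.*

- *It is $(m,\kappa)$-separated, with $0<\kappa\le1$, if $\|X\xi\|_2\ge\kappa\|\xi\|_2$ for every $\xi\in\{0,\pm1\}^p$ with at most $2m$ nonzero entries.*
- *A vector $v$ is a certificate for a set $T$ of columns if $\|X^Tv\|_\infty\le1$ and $X_j^Tv=1$ for all $j\in T$.*

**Lemma 2 (Short Certificate)** — *A $(2m,\varepsilon)$-expander design with $\varepsilon<1/2$ is $(m,\sqrt{1-2\varepsilon})$-separated. It has a certificate of norm $\sqrt d$ for a set of at least $pd/n$ columns.*

**Proof** — If $|I|\le2m$, at least $(1-2\varepsilon)d|I|$ right vertices have exactly one neighbor in $I$. When $\xi$ has support $I$, each of them contributes $1/d$ to $\|X\xi\|_2^2$. For the second claim, take a right vertex $i$ of largest degree, let $T$ be its neighborhood, and set $v=\sqrt d\,e_i$. □

## 3 Model Size and Noise

In this section $X$ is any matrix with unit columns. Set
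$$\gamma=\hat\beta-\beta^\star,\qquad u=X\gamma,\qquad r=y-X\hat\beta=z-u.$$
The optimality condition of (1) is
$$\|X^Tr\|_\infty\le\lambda,\qquad\langle r,X\hat\beta\rangle=\lambda\|\hat\beta\|_1.\tag{5}$$
Hence $r$ is the projection of $y$ onto the polyhedron $\{w:\|X^Tw\|_\infty\le\lambda\}$. In particular, $r$ and $u$ do not depend on the choice of solution, and $u$ is a $1$-Lipschitz function of $z$.

Let $F$ be a nonempty face of this polyhedron. Its normal cone $\mathcal K_F$ is generated by the signed columns $\pm X_j$ whose constraints are tight on $F$. The *cells* $\operatorname{relint}F+\mathcal K_F$ partition $\mathbb R^n$. On each cell the map $y\mapsto X\hat\beta$ is affine, and its linear part is the orthogonal projection onto the span of $\mathcal K_F$. We write $k_\lambda=\dim\mathcal K_F$ for the cell containing $y$.

The following fact is known [TT12, DKF⁺13].

**Lemma 3** — *For each $\lambda>0$, almost surely $N_\lambda=k_\lambda$.*

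**Proof** — By Carathéodory's theorem, $X\hat\beta\in\mathcal K_F$ is a nonnegative combination of at most $k_\lambda$ generators. The corresponding vector satisfies (5), so $N_\lambda\le k_\lambda$. Conversely, the preimage of a subspace of dimension less than $k$ under an affine map of rank $k$ is a null set. There are finitely many cells and finitely many spans of columns. □

**Lemma 4 (Exponential Identity)** — *For $\lambda>0$ and $-1<\theta<1$,*
$$\mathbb E\Big[(1-\theta)^{k_\lambda}\exp\Big(\theta\langle z,u\rangle-\tfrac{\theta^2}2\|u\|_2^2\Big)\Big]=1.$$
*Consequently, for $x>0$, with probability at least $1-e^{-x}$,*
$$k_\lambda\log(1-\theta)+\theta\langle z,u\rangle-\tfrac{\theta^2}2\|u\|_2^2\le x.\tag{6}$$

**Proof** — Since $\theta u$ is a contraction, $z\mapsto z-\theta u(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Its Jacobian is $(1-\theta)^{k_\lambda}$ almost everywhere. If $\varphi$ is the standard Gaussian density, a change of variables gives
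$$\int\varphi(z-\theta u)\,(1-\theta)^{k_\lambda}\,dz=1.$$
Expanding the square in $\varphi$ yields the identity, and Markov's inequality yields (6). □

We next find directions that keep the $\ell_1$-norm fixed and fit the noise well. Let $T$ be a set of $M$ columns, with average $\bar X$. For $J\subset T$, put $\Delta_J=X\mathbf 1_J-|J|\bar X$. If $J$ is a uniformly random subset of size $m$, the variance formula for sampling without replacement gives
$$\mathbb E\|\Delta_J\|_2^2\le m.\tag{7}$$
Call $J$ *balanced* if $\|\Delta_J\|_2^2\le2|J|$. By (7), at least half of the subsets of each size are balanced.

Let $\ell(q)$ be the expected maximum of $q$ independent standard Gaussian variables, so that $\ell(q)\sim\sqrt{2\log q}$. The Gaussian inequalities used below can be found in [BLM13].

**Lemma 5 (Fitting the Noise)** — *Suppose that $X$ is $(m,\kappa)$-separated and $s\le m\le M$. Fix $S\subset T$ of size $s$. For balanced sets $J\subset T$ of size $m$, set*
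$$h_J=\frac sm\mathbf 1_J-\mathbf 1_S,\qquad Y=\max_J\,\langle z,Xh_J\rangle,\qquad\omega=\|\Delta_S\|_2+s\sqrt{2/m}.$$
*Then $\|Xh_J\|_2\le\omega$ and, for $t>0$,*
$$\mathbb P\Big(Y\le\kappa s\big(\ell(\lfloor M/m\rfloor)-3\big)-t\Big)\le e^{-t^2/(2\omega^2)}.$$

**Proof** — The first claim follows from $Xh_J=\frac sm\Delta_J-\Delta_S$. It shows that $Y$ is $\omega$-Lipschitz, so by Gaussian concentration it suffices to bound $\mathbb EY$ from below.

Let $(g_j)_{j\in T}$ be independent standard Gaussian variables. Let $G$ be the maximum of $\sum_{j\in J}g_j$ over all subsets of size $m$, and $G'$ the maximum over the balanced ones. Separation gives $\|X(\mathbf 1_J-\mathbf 1_{J'})\|_2^2\ge\kappa^2|J\triangle J'|$. By the Sudakov–Fernique inequality,
$$\mathbb EY=\frac sm\,\mathbb E\max_J\langle z,X\mathbf 1_J\rangle\ge\frac{\kappa s}m\,\mathbb EG'.$$

Taking one index in each of $m$ disjoint blocks shows that $\mathbb EG\ge m\,\ell(\lfloor M/m\rfloor)$. The set attaining $G$ is uniformly distributed, so $G-G'$ vanishes with probability at least $1/2$. Both $G$ and $G'$ are $\sqrt m$-Lipschitz, and the Poincaré inequality gives
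$$\tfrac12(\mathbb EG-\mathbb EG')^2\le\operatorname{Var}(G-G')\le4m.$$
Hence $\mathbb EG'\ge\mathbb EG-3\sqrt m$, which is enough. □

## 4 Lower Bounds for the Lasso

A short certificate prevents the penalty from excluding the directions $h_J$.

**Lemma 6** — *Let $v$ be a certificate for $T$, and let $\beta^\star\ge0$ be supported in $T$. Then $\|u\|_2\le\|z\|_2+\lambda\|v\|_2$. Moreover, fix $\lambda>0$, $0<\theta<1$ and $x>0$. With probability at least $1-e^{-x}$, every $h$ with $\|\beta^\star+h\|_1\le\|\beta^\star\|_1$ satisfies*
$$k_\lambda\log\frac1{1-\theta}\ \ge\ \theta\left(\langle z,Xh\rangle-\frac{(\|Xh\|_2+\lambda\|v\|_2)^2}{4-2\theta}\right)-x.\tag{8}$$

**Proof** — The certificate gives $\|\hat\beta\|_1-\|\beta^\star\|_1\ge\langle v,u\rangle$. Together with (5), this yields
$$\langle r,Xh-u\rangle=\langle r,X(\beta^\star+h)\rangle-\langle r,X\hat\beta\rangle\le\lambda\big(\|\beta^\star\|_1-\|\hat\beta\|_1\big)\le-\lambda\langle v,u\rangle.$$
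Substitute $r=z-u$ and put $a=\|Xh\|_2+\lambda\|v\|_2$. We obtain
$$\langle z,u\rangle\ge\langle z,Xh\rangle+\|u\|_2^2-a\|u\|_2.$$
The case $h=0$ is the first claim. In general, minimizing over $\|u\|_2$ gives
$$\langle z,u\rangle-\tfrac\theta2\|u\|_2^2\ge\langle z,Xh\rangle-\frac{a^2}{4-2\theta}.$$
Insert this in (6). □

**Proposition 1 (One Tuning Parameter)** — *Let $X$ have unit columns and be $(s,\kappa)$-separated. Let $v$ be a certificate for a set $T$ of size $M\ge Cs$, and put*
$$D=\kappa^2s\log(M/s),\qquad\bar\lambda=\frac{\sqrt D}{16\|v\|_2}.$$
*Suppose that the support $S$ of $\beta^\star$ is a balanced subset of $T$ of size $s$, and that $\beta_j^\star\ge\sqrt{\log p}$ on $S$. Then, for each $\lambda\in(0,\bar\lambda]$,*
$$\mathbb P(k_\lambda<D/250)\le2e^{-D/400}.$$

**Proof** — Write $L=\log(M/s)$. For $C$ large, $\ell(\lfloor M/s\rfloor)-3\ge\sqrt L$. Apply Lemma 5 with $m=s$, so that $\omega\le\sqrt{8s}$. With probability at least $1-e^{-D/64}$, some $J$ satisfies $\langle z,Xh_J\rangle\ge\kappa s\sqrt L/2$.

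Take $h=b\,h_J$ with $b=\kappa\sqrt L/16$. Since $b\le\sqrt{\log p}$, the vector $\beta^\star+h$ is nonnegative and has the same $\ell_1$-norm as $\beta^\star$. Furthermore,
$$\langle z,Xh\rangle-\frac{(\|Xh\|_2+\lambda\|v\|_2)^2}{3}\ge\frac D{32}-\frac{(\sqrt8+1)^2D}{768}\ge0.012\,D.$$
Use (8) with $\theta=1/2$ and $x=D/400$. It gives $k_\lambda\log2\ge0.0035\,D$, hence $k_\lambda\ge D/250$. □

For example, take any design with unit columns that satisfies a restricted eigenvalue condition of order $2s$. Add a row of ones and divide by $\sqrt2$. The condition is preserved up to a constant, and the new row provides a certificate of norm $\sqrt2$ for all columns. Thus no bound of smaller order than $s\log(p/s)$ follows from restricted eigenvalues alone.

To treat all $\lambda$ at once, we must rule out short stretches of the path on which the support collapses. Here we use integrality. A *sign design of degree $d$* is a matrix $\Phi/\sqrt d$, where $\Phi\in\{0,\pm1\}^{n\times p}$, $n\le p$, and each column has $d$ nonzero entries. The Gram determinant of $q$ independent columns of such a design lies in $[d^{-q},1]$. Let $\mathcal U_k$ be the union of the subspaces spanned by $k$ columns.

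**Lemma 7 (Distance to Small Models)** — *For a sign design, any target, and any $\lambda>0$, $k\ge1$, $\delta>0$,*
$$\mathbb P\big(k_\lambda\ge2k,\ \operatorname{dist}(X\hat\beta,\mathcal U_k)\le\delta,\ \|z\|_2\le p\big)\le5\,(2p^4\delta)^k.$$

**Proof** — Write $\mu(y)=X\hat\beta$. Fix a subspace $V$ spanned by $k$ columns, and a cell $\mathcal C$ whose normal cone has dimension at least $2k$. Choose $k$ generators of this cone that are independent modulo $V$, and let $W$ be the matrix they form. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

Take a basis of $V$ made of columns of $X$. Then $\det(W^T\Pi W)$ is the Gram determinant of this basis together with $W$, divided by that of the basis. Therefore
$$\det(W^T\Pi W)\ge d^{-2k}.\tag{9}$$

Let $B$ be the set of $y\in\mathcal C$ with $\|\Pi\mu(y)\|_2\le\delta$ and $\|y-X\beta^\star\|_2\le p$. For $y\in B$ and $t\in[0,p^{-2}]^k$, we have
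$$y+Wt\in\mathcal C,\qquad\mu(y+Wt)=\mu(y)+Wt,\qquad\|Wt\|_2\le1/p.$$
The density of the observation at $y+Wt$ is thus at least $e^{-3/2}$ times its density at $y$. It follows that $\mathbb P(y\in B)\le5\,\mathbb P(y\in B+Wt)$.

Now average over $t$. A given $y'\in\mathcal C$ lies in $B+Wt$ only if $\|\Pi\mu(y')-\Pi Wt\|_2\le\delta$. By (9), such $t$ form a set of volume at most $(2\delta d)^k$. Hence
$$\mathbb P(y\in B)\le5\,(2\delta dp^2)^k\,\mathbb P(y\in\mathcal C).$$
Sum over the cells and over the at most $p^k$ subspaces $V$, and use $d\le p$. □

**Proposition 2 (A Range of Tuning Parameters)** — *In the setting of Proposition 1, suppose also that $X$ is a sign design and $D\ge C\log p$. With probability at least $1-e^{-cD}$, we have $N_\lambda\ge D/500$ for all $\lambda\in(0,\bar\lambda]$.*

**Proof** — The assumptions force $p$ to be large. Note that $D\le p$ and $\|v\|_2\ge1$. Put $k=\lfloor D/500\rfloor$ and $\delta=p^{-5}$, and consider the grid
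$$\bar\lambda(1-p^{-7})^i,\qquad0\le i\le p^{10}.$$
By Proposition 1 and Lemma 7, outside an event of probability at most
$$e^{-p}+(p^{10}+1)\big(2e^{-D/400}+5e^{-k}\big)\le e^{-cD},$$
we have $\|z\|_2\le p$ and $\operatorname{dist}(X\hat\beta,\mathcal U_k)>\delta$ at every point of the grid.

Given $\lambda\le\bar\lambda$, let $\lambda'$ be the smallest grid point with $\lambda'\ge\lambda$, and let $u',r'$ be the corresponding vectors. It suffices to show that $\|u-u'\|_2\le\delta$. Indeed, the fit at $\lambda$ then lies outside $\mathcal U_k$, so $N_\lambda\ge k+1$.

Suppose first that $\lambda'$ is not the last grid point. Monotonicity of the subdifferential gives $\langle r/\lambda-r'/\lambda',u-u'\rangle\ge0$. Since $r-r'=u'-u$,
$$\|u-u'\|_2\le(1-\lambda/\lambda')\|r'\|_2\le p^{-7}\cdot3p\le\delta,$$
where $\|r'\|_2\le3p$ comes from Lemma 6.

Otherwise $\lambda'\le pe^{-p^3}$. Choose a basis of the column space among the columns of $X$. Its Gram matrix has determinant at least $d^{-n}$ and eigenvalues at most $n$. Its smallest eigenvalue is therefore at least $p^{-2p}$. As $u-u'$ lies in the column space and $\|X^T(u-u')\|_\infty\le2\lambda'$, we get $\|u-u'\|_2\le2\lambda'p^{p+1}\le\delta$. □

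We can now prove (2).

**Theorem 1 (False Positives)** — *Let $X$ be a $(2s,1/8)$-expander design with $p\ge n^3$ and $s\ge C$. There is a set $S$ of size $s$ such that the following holds for every $\beta^\star$ supported on $S$ with $\min_{j\in S}\beta^\star_j\ge\sqrt{\log p}$. With probability at least $1-p^{-cs}$,*
$$N_\lambda\ge c\,s\log p\qquad\text{for all }\ 0<\lambda\le\tfrac1{32}\sqrt{(s/d)\log p}.$$
*Any balanced set of $s$ neighbors of a right vertex of largest degree can serve as $S$.*

**Proof** — Expansion gives $s\le n$. Lemma 2 provides $\kappa^2=3/4$, $\|v\|_2=\sqrt d$ and $M/s\ge p/n^2\ge p^{1/3}$. Hence $D\ge\frac14s\log p$, and Proposition 2 applies. □

Adding some negative coefficients to the target covers the rest of the path. From now on, $\Lambda=2\sqrt{\log p}$. By a union bound, $\|X^Tz\|_\infty\le\Lambda$ with probability at least $1-1/p$.

**Theorem 2 (The Whole Path)** — *Let $X$ be a $(2s,1/8)$-expander design with $p\ge n^3$. Let $A\ge1$ and $s\ge CA^2d$. There is an $s$-sparse target, whose nonzero entries are at least $A\sqrt{\log p}$ in magnitude, for which the following holds with probability at least $1-2/p$. For every $\lambda>0$, every solution of (1) satisfies at least one of these statements:*

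1. *it has at least $c\,s\log p$ nonzero entries;*
2. *$\hat\beta_j\beta_j^\star\le0$ for at least $c\,s/A^2$ indices $j$ in the support of $\beta^\star$.*

**Proof** — Take $v$ and $T$ from Lemma 2. Let $s_+=\lfloor s/2\rfloor$ and $s_-=\lceil\eta s/A^2\rceil$, where $\eta$ is a small numerical constant fixed below. For $C$ large, $s_-\le2\eta s/A^2\le s_+$.

Draw disjoint sets $S_+,S_-\subset T$ of these sizes uniformly, and put
$$\xi=\frac{\mathbf 1_{S_+}}{s_+}-\frac{\mathbf 1_{S_-}}{s_-}.$$
By (7), $\mathbb E\|X\xi\|_2^2\le4/s_-$. By Markov's inequality, we may fix a pair for which $S_+$ is balanced and $\|X\xi\|_2\le3/\sqrt{s_-}$. With $a=A\sqrt{\log p}$, define
$$\beta^0=a\mathbf 1_{S_+},\qquad\beta^\star=\beta^0+as_-\xi,\qquad w=X(\beta^\star-\beta^0).$$
Then $\|w\|_2^2\le18\eta\,s\log p$. Set $\lambda_1=\frac1{32}\sqrt{(s_+/d)\log p}$.

*Small tuning parameters.* Let $\mathcal B$ be the set of observations for which the first statement fails for some $\lambda\le\lambda_1$. Under the target $\beta^0$, Theorem 1 bounds its probability by $p^{-c_1s}$, for a numerical constant $c_1$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
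$$\mathbb P_{\beta^\star}(\mathcal B)\le p^{-c_1s/2}\,e^{\|w\|_2^2/2}\le1/p,$$
provided $\eta\le c_1/36$ and $C$ is large.

*Large tuning parameters.* Let $\lambda>\lambda_1$ and assume $\|X^Tz\|_\infty\le\Lambda$. For $C$ large, $\lambda\ge4\Lambda$. In this paragraph only, write $\gamma=\hat\beta-\beta^0$ and $u=X\gamma$, so that $r=z+w-u$.

The difference $\|\hat\beta\|_1-\|\beta^0\|_1$ is at least $\|\gamma_{S_+^c}\|_1-\|\gamma_{S_+}\|_1$, and also at least $\langle v,u\rangle$. Combine these two bounds with weights $4\Lambda$ and $\lambda-4\Lambda$. Then (5) gives
$$\langle r,u\rangle\ge4\Lambda\big(\|\gamma_{S_+^c}\|_1-\|\gamma_{S_+}\|_1\big)-\lambda\sqrt d\,\|u\|_2.$$
Since $\langle z,u\rangle\le\Lambda\|\gamma\|_1$, it follows that
$$\|u\|_2^2\le5\Lambda\|\gamma_{S_+}\|_1-3\Lambda\|\gamma_{S_+^c}\|_1+\big(\|w\|_2+\lambda\sqrt d\big)\|u\|_2.$$
By (4), $\|u\|_2\le10\Lambda\sqrt s+\|w\|_2+\lambda\sqrt d$. As $\lambda>\lambda_1$, we get $\|w-u\|_2\le C_1\lambda\sqrt d$ for a numerical constant $C_1$. Therefore, for $C$ large,
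$$\langle r,X\xi\rangle\le2\Lambda+3C_1\lambda\sqrt{d/s_-}<\lambda.$$

On the other hand, $|X_j^Tr|\le\lambda$ for all $j$, and $X_j^Tr=\lambda\operatorname{sign}\hat\beta_j$ when $\hat\beta_j\neq0$. If three quarters of the signs were correct in both $S_+$ and $S_-$, we would have $\langle r,X\xi\rangle\ge\lambda$. So at least $s_-/4$ signs are missed. □

Other certificates weaken the assumption on $p$, or allow much larger degrees. Call a graph *layered* if its right vertices split into $d$ classes, each containing exactly one neighbor of every left vertex. The graphs of [GUV09] are layered.

**Proposition 3 (Other Sparse Designs)** — *Fix $A\ge1$, $\alpha>0$ and $\kappa\in(0,1]$. There are constants $c',C'>0$, depending only on these parameters, such that the following holds. Assume that $X$ is either*

- *(a) a layered $(2s,1/8)$-expander design with $p\ge n^{1+\alpha}$ and $s\ge C'd$, or*
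- *(b) an $(s,\kappa)$-separated sign design with $p\ge n^3$, $C'\le s\le n$ and $d\log(2en/d)\le c's\log p$.*

*Then, for some $s$-sparse target, with probability at least $1-p^{-c's}$, we have $N_\lambda\ge c's\log p$ for all $0<\lambda\le A\sqrt{\log p}$.*

**Proof** — (a) Some layer has at most $n/d$ rows. Let $q=\lfloor\eta s/d\rfloor$ with $0<\eta\le1$, and let $R$ consist of the $q$ rows of largest degree in this layer (all its rows, if there are fewer). Then $\sqrt d\,\mathbf 1_R$ is a certificate of squared norm at most $\eta s$, for a set of size
$$M\ge qdp/n\ge\eta sp/(2n).$$
Once $C'$ is large in terms of $\eta$ and $\alpha$, we have $\log(M/s)\ge\frac{\alpha}{2+2\alpha}\log p$. Choose $\eta$ small enough that $\bar\lambda\ge A\sqrt{\log p}$, and apply Proposition 2.

(b) Let $1\le q\le d$. Each column contains $\binom dq$ signed sets of $q$ rows, among $2^q\binom nq$ possible ones. Some signed set is therefore shared by $M\ge p\,(d/2en)^q$ columns. Its signed indicator, multiplied by $\sqrt d/q$, is a certificate for these columns, of squared norm $d/q$. Take
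$$q=\max\Big\{1,\ \min\Big(d,\Big\lfloor\frac{\log p}{3\log(2en/d)}\Big\rfloor\Big)\Big\}.$$
Then $M\ge p^{2/3}/6$, so $M/s\ge p^{1/4}$ for $C'$ large. Also $d/q\le\max(1,6c's)$. Proposition 2 applies, with $\bar\lambda\ge A\sqrt{\log p}$ when $c'$ is small and $C'$ is large. □

If $n=O(s\log p)$, the degree condition in (b) holds unless $d$ is at least a constant fraction of $n$.

## 5 Upper Bounds and the Exact Constant

Lemma 4 with a negative $\theta$ bounds the model size from above.

**Theorem 3 (Upper Bound)** — *Let $X$ be a $(2s,1/8)$-expander design, let $\beta^\star$ be $s$-sparse, and let $\lambda\ge8\sqrt{\log p}$. With probability at least $1-2/p$,*
$$N_\lambda\le62\,s\lambda\sqrt{\log p}.$$

**Proof** — Let $S$ be the support of $\beta^\star$. From (5),
$$\|u\|_2^2\le\langle z,u\rangle+\lambda\big(\|\gamma_S\|_1-\|\gamma_{S^c}\|_1\big).\tag{10}$$
On the event $\|X^Tz\|_\infty\le\Lambda\le\lambda/4$, inequalities (4) and (10) give
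$$\|u\|_2^2+\tfrac\lambda8\|\gamma_{S^c}\|_1\le\tfrac52\lambda\sqrt s\,\|u\|_2.$$
Hence $\|u\|_2\le\frac52\lambda\sqrt s$ and $\|\gamma_{S^c}\|_1\le\frac{25}2\lambda s$. By (4) again, $\|\gamma\|_1\le24\lambda s$.

Put $t=\Lambda/\lambda$, and use (6) with $\theta=-t$ and $x=\log p$. We get
$$k_\lambda\log(1+t)\le t\,\Lambda\lambda s\,\big(24+\tfrac{25}8+\tfrac14\big).$$
Since $t/\log(1+t)\le9/8$, this gives $k_\lambda\le31\Lambda\lambda s$. Conclude with Lemma 3. □

The two bounds meet when the expansion becomes lossless. The explicit graphs of [GUV09] include sequences satisfying the assumptions below.

**Theorem 4 (Exact Constant)** — *Consider a sequence of $(K,\varepsilon)$-expander designs and sparsities $s$ along which*
$$\varepsilon\to0,\qquad d/s\to0,\qquad s/K\to0,\qquad\log n/\log p\to0.$$

1. *There are $s$-sparse targets such that, for any deterministic positive $\lambda=o\big(\sqrt{(s/d)\log p}\big)$, we have $N_\lambda\ge(2-o(1))\,s\log p$ with probability tending to one.*
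2. *For $\lambda=2\sqrt{2\log p}$ and any $s$-sparse targets, we have $N_\lambda\le(2+o(1))\,s\log p$ with probability tending to one.*

**Proof** — Set $\lambda_0=\sqrt{2\log p}$, $t=(s\log p)^{-1/4}$ and $x=(s\log p)^{1/2}$. All the random inequalities below hold with probability tending to one. By Lemma 3, it suffices to estimate $k_\lambda$.

For the first claim, take $v$ and $T$ from Lemma 2, and let $m=\lfloor K/2\rfloor$. Expansion gives $m\le n$, so $M/m\ge p/n^2=p^{1-o(1)}$. By (7), some $S\subset T$ of size $s$ has $\|\Delta_S\|_2\le\sqrt s$. Let $\beta^\star$ be supported on $S$, with entries at least $2\lambda_0$.

In Lemma 5 we now have $\kappa\to1$, $\omega\le(1+o(1))\sqrt s$ and $Y\ge(1-o(1))s\lambda_0$. Take $h=2\lambda_0h_J$, where $J$ attains $Y$. Then $\|\beta^\star+h\|_1=\|\beta^\star\|_1$, and
$$\langle z,Xh\rangle\ge(2-o(1))\lambda_0^2s,\qquad\|Xh\|_2+\lambda\sqrt d\le(2+o(1))\lambda_0\sqrt s.$$
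Inequality (8) with $\theta=t$ gives $k_\lambda\ge(1-o(1))\lambda_0^2s$.

For the second claim, let $S$ be the support of the target. We have $\|X^Tz\|_\infty\le\lambda_0$ and $\max_{j\in S}|X_j^Tz|\le2\sqrt{\log s}=o(\lambda_0)$. Thus
$$\langle z,u\rangle\le\lambda_0\|\gamma_{S^c}\|_1+o(\lambda_0)\|\gamma_S\|_1.$$
Combining this with (10) and Lemma 1, we obtain
$$(1-o(1))\lambda_0\|\gamma_{S^c}\|_1\le(2+o(1))\lambda_0\sqrt s\,\|u\|_2-\|u\|_2^2\le(1+o(1))\lambda_0^2s.$$
It follows that $\|u\|_2=O(\lambda_0\sqrt s)$, that $\|\gamma_S\|_1=O(\lambda_0s)$, and that $\langle z,u\rangle\le(1+o(1))\lambda_0^2s$. Inequality (6) with $\theta=-t$ gives $k_\lambda\le(1+o(1))\lambda_0^2s$. □

The certificate of Lemma 2 is concentrated on one observation, which suggests clipping the residuals. Let $\psi(t)=\max(-\tau,\min(t,\tau))$, and let $H(t)=\int_0^t\psi$ be Huber's loss [Hub64]. The absolute loss was combined with expander designs in [PJ20], with the different aim of handling an unknown noise level.

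**Proposition 4 (Clipped Loss)** — *Let $X$ be a $(107s,1/8)$-expander design and let $\beta^\star$ be $s$-sparse. Take $\lambda\ge4\sqrt d+8\sqrt{\log p}$ and $\tau=4\lambda/\sqrt d$. With probability at least $1-1/p$, every minimizer $\tilde\beta$ of*
$$\sum_{i=1}^nH\big(y_i-(X\beta)_i\big)+\lambda\|\beta\|_1$$
*has fewer than $107s$ nonzero entries and satisfies $\|\tilde\beta-\beta^\star\|_1\le32\lambda s$.*

**Proof** — Absolute values and $\psi$ act on vectors entrywise. Each $X_j^T|z|$ is $1$-Lipschitz in $z$, with mean at most $\sqrt d$. Hence $\|X^T|z|\|_\infty\le\lambda/4$ with probability at least $1-1/p$. We work on this event.

Let $S$ be the support of $\beta^\star$, and set
$$\gamma=\tilde\beta-\beta^\star,\qquad u=X\gamma,\qquad r=\psi(z-u),\qquad E=\langle\psi(u),u\rangle.$$
Optimality gives $X^Tr\in\lambda\,\partial\|\tilde\beta\|_1$. Moreover $|r+\psi(u)|\le|z|$, since $\psi$ is odd and $1$-Lipschitz. Using $|u|\le X|\gamma|$, we find
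$$E\le\langle|z|,|u|\rangle-\langle r,u\rangle\le\tfrac54\lambda\|\gamma_S\|_1-\tfrac34\lambda\|\gamma_{S^c}\|_1.$$
Since $\tau|t|\le t\psi(t)+\tau^2/4$, Lemma 1 gives
$$\|\gamma_S\|_1\le\frac E{2\lambda}+2\lambda s+\tfrac12\|\gamma_{S^c}\|_1.$$
These two inequalities imply $3E+\lambda\|\gamma_{S^c}\|_1\le20\lambda^2s$, and then $\|\gamma\|_1\le32\lambda s$.

Suppose now that the support of $\tilde\beta$ contains a set $I$ of size $107s$. For $j\in I$ we have $|X_j^Tr|=\lambda$, so $X_j^T|\psi(u)|\ge3\lambda/4$. Sum over $j\in I$. After one edge is set aside for each neighbor of $I$, at most $d|I|/8$ edges remain, each contributing at most $\tau/\sqrt d$. As $\|\psi(u)\|_2^2\le E$, the Cauchy–Schwarz inequality yields
$$\tfrac34\lambda|I|\le\sqrt{|I|E}+\tfrac12\lambda|I|.$$
Thus $|I|\le16E/\lambda^2\le320s/3<107s$, a contradiction. □

When $d=O(\log p)$, this estimator keeps the $\ell_1$ rate $s\sqrt{\log p}$ of the lasso and removes the logarithm from the model size. We do not claim that it keeps the lasso's prediction bound.
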